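\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Li}{\mathcal{L}_i}
\newcommand{\LB}{\mathcal{L}_{\mathcal{B}}}

\title{Proving the Byzantine Resilience of LASA\\ via a Single Random Local Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Learning (FL) builds a model from client updates, some of which may be malicious. Xu, Zhang and Hu proposed Layer-Adaptive Sparsified Model Aggregation (LASA) as a defense, together with a resilience bound for non-convex losses, heterogeneous data and local SGD. Their argument takes several pages and relies on a recursion for the drift of the local models. We give a short, self-contained proof of the bound, with the same constants and over the whole stated range of learning rates. The proof follows one stochastic gradient, taken at a random benign client and a random local step. Its second moment enters once through the drift and once, with the opposite sign, through the descent inequality. The two terms cancel, so the recursion is unnecessary. The aggregation error of LASA is handled by one application of Cauchy--Schwarz to the selection weights. With two or more local steps, the argument improves every term of the original bound.
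\end{abstract}

\section{Introduction}

In Federated Learning (FL)~\cite{fedavg}, clients run a few steps of stochastic gradient descent (SGD) on their own data and a server combines the results. A single Byzantine client can steer a plain average anywhere~\cite{krum}, so the server needs a robust aggregation rule. LASA, due to Xu, Zhang and Hu~\cite{lasa}, sparsifies each update and then decides, separately in each layer, which clients to average.

The main theorem of~\cite{lasa} says that FL with LASA reaches an approximate stationary point of the benign loss. Its proof has two stages. The first bounds the aggregation error, using a lemma on the divergence of benign updates and a case analysis of the selected clients. The second splits the descent inequality into six intermediate terms and unrolls a geometric recursion for the client drift. The solution of that recursion involves the global gradient, which must then be absorbed into the descent term.

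We show that the divergence lemma, the case analysis, the recursion and the absorption can all be omitted. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We prove the resilience bound of~\cite[Theorem~1]{lasa} by combining two elementary inequalities about one random local gradient. The result holds with the closed-form robustness coefficient of~\cite{lasa} for any number $\tau\ge1$ of local steps, and with any valid coefficient for $\tau\ge2$.
\item We bound the aggregation error of LASA by a deterministic argument that does not involve the local training. No lemma of~\cite{lasa} is used.
\item We make explicit two conventions of the original proof. The coefficient is measured on updates divided by the learning rate, and treating it as an arbitrary error bound requires $\tau\ge2$. Appendix~\ref{app:examples} shows that the statement is false if either convention is dropped.
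\end{itemize}

\section{Related Works}

\textbf{Resilience of robust aggregation.} Allouah et al.~\cite{nnm} measure the error of a rule relative to the spread of its benign inputs, and Ruan, Wang and Liu~\cite{ruan} give tight bounds under this criterion for one local step. Multiple local steps are treated by Data and Diggavi~\cite{data} for a specific rule, and by Allouah et al.~\cite{fedro} under the relative criterion. The latter theorem has a finer dependence on noise and heterogeneity than the one studied here. With unit server step and in our notation, however, it needs $\eta\le1/(36\mu\tau)$, whereas we must allow $\eta=1/(3\mu\tau)$. The absolute error criterion of~\cite{lasa} reappears in~\cite{alignins}, where it is used to bound a propagation error. We know of no earlier proof of the LASA theorem besides the original.

\textbf{Existing treatments of client drift.} The recursion in~\cite{lasa} is of the kind used in~\cite{scaffold,reddi}. Wang et al.~\cite{fednova} instead solve a self-bounding inequality for the drift. Both approaches end with a drift bound in terms of the global gradient. The closest precedent for our argument is Zhou and Cong~\cite{zhou}, who pay for the drift with the negative squared gradients in the descent inequality, for homogeneous data and exact averaging; see also~\cite{fradin}. We borrow this idea. Keeping the negative squared step in a descent inequality is also standard~\cite{page}, as are treating an error as a gradient bias~\cite{biased} and writing an average as a random index~\cite{ghadimi}. What we add is to apply these devices to a single \emph{stochastic} gradient shifted by the aggregation error. One calculation then covers noise, heterogeneity, drift and the adversary.

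\section{Our Solution: One Random Local Gradient}\label{sec:setup}

\textbf{Local training.} There are $n$ clients, of which $f<n/2$ are malicious. The benign clients form a set $\B$ and have losses $\Li\colon\mathbb{R}^d\to\mathbb{R}$ with average $\LB$. The initial model $\theta^0$ is fixed. In each round $t\ge0$, client $i\in\B$ computes
\[
\theta_i^{t,0}=\theta^t,\qquad
\theta_i^{t,r+1}=\theta_i^{t,r}-\eta g_i^{t,r}\quad(0\le r<\tau),\qquad
u_i^t=\sum_{r=0}^{\tau-1}g_i^{t,r},
\]
where $g_i^{t,r}$ is a stochastic gradient of $\Li$ at $\theta_i^{t,r}$. It submits $\Delta_i^t=\eta u_i^t$. A malicious client submits $\eta u_i^t$ for a vector $u_i^t$ of its choice, which may depend on all benign updates. We write $\bar u^t=\frac1{|\B|}\sum_{i\in\B}u_i^t$.

\textbf{The LASA rule.} Given inputs $u_1,\dots,u_n$, let $\hat u_i$ keep the $k$ entries of $u_i$ that are largest in absolute value, with ties broken by index, and set the others to zero. The coordinates are partitioned into layers. In layer $l$, each block $\hat u_i^l$ has two statistics: its norm, and the proportion of its nonzero entries that are positive. A statistic is turned into a score by subtracting its median over the clients and dividing by its standard deviation; we read $0/0$ as $0$. The set $\mathcal S^l$ consists of the clients whose two scores are at most $\lambda_m$ and $\lambda_d$, respectively, in absolute value. Layer $l$ of the output is
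\[
F(u_1,\dots,u_n)^l=\frac1{|\mathcal S^l|}\sum_{i\in\mathcal S^l}\hat u_i^l .
\]
Multiplying all inputs by $\eta>0$ leaves the scores unchanged. The server step $\theta^{t+1}=\theta^t-F(\Delta_1^t,\dots,\Delta_n^t)$ is therefore
\[
\theta^{t+1}=\theta^t-\eta A^t,\qquad A^t:=F(u_1^t,\dots,u_n^t).
\]
All norm bounds and robustness coefficients below refer to the vectors $u_i^t$. These are denoted $\tilde\Delta_i^t$ in the proof of~\cite[Theorem~1]{lasa}, which applies the robustness coefficient to them when bounding its term $T_4$.

\textbf{The cancellation.} Let $g$ be one of the benign stochastic gradients of round $t$, chosen uniformly, and let $e=(A^t-\bar u^t)/\tau$. Then $A^t/\tau$ is the mean of $g+e$ over this choice. The decrease guaranteed by smoothness is a concave function of the step, so we may replace $A^t/\tau$ by $g+e$. Expanding the resulting quadratic gains $\frac13\E\|g\|^2$. The drift is a sum of such gradients, and it costs at most $\frac13\E\|g\|^2$. Thus $\E\|g\|^2$ never has to be estimated.

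\section{Robustness and Resilience Analysis of LASA}

We work under the hypotheses of~\cite{lasa}.

\begin{assumption}[$\mu$-Smoothness]\label{a1}
For every $i\in\B$, the gradient $\nabla\Li$ is $\mu$-Lipschitz, where $\mu>0$.
\end{assumption}

\begin{assumption}[Unbiased gradient and bounded variance]\label{a2}
For $i\in\B$, given the history before its mini-batch is drawn, $g_i^{t,r}-\nabla\Li(\theta_i^{t,r})$ has mean zero and mean squared norm at most $\nu_i^2$. Put $\bar\nu=\frac1{|\B|}\sum_{i\in\B}\nu_i^2$.
\end{assumption}

\begin{assumption}[Bounded heterogeneity]\label{a3}
Every $x\in\mathbb{R}^d$ satisfies $\frac1{|\B|}\sum_{i\in\B}\|\nabla\Li(x)-\nabla\LB(x)\|^2\le\bar\zeta$.
\end{assumption}

\begin{assumption}[Bounded sparsification]\label{a4}
For constants $c_k,b_k\in[0,1]$, each input $u=u_i^t$ satisfies $\|\hat u\|^2\le c_k\|u\|^2$ and $\|u-\hat u\|^2\le b_k\|u\|^2$.
\end{assumption}

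\begin{assumption}[Bounded updates and large selection sets]\label{a5}
In every round, $\|u_i^t\|\le C$ for $i\in\B$, $\|u_i^t\|\le C_{\lambda_m}$ for $i\notin\B$, and $|\mathcal S^l|\ge n/2-f$ for every layer $l$.
\end{assumption}

Assumption~\ref{a5} collects the side conditions under which~\cite[Lemma~1]{lasa} defines the closed-form coefficient
\begin{equation}\label{eq:kappa}
\kappa_0=2c_k\Bigl(1+\frac f{n-2f}\Bigr)\bigl(2\bar\nu+\bar\zeta+2C_{\lambda_m}^2+2C^2\bigr)+b_kC^2 .
\end{equation}
Assumptions~\ref{a4} and~\ref{a5} are needed only for statements about $\kappa_0$.

\subsection{Robustness analysis of LASA}

\begin{definition}[$\kappa$-robustness, after~\cite{lasa}]
LASA is \emph{$\kappa$-robust along the run} if $\E\|A^t-\bar u^t\|^2\le\kappa$ for all $t\ge0$.
\end{definition}

The definition in~\cite{lasa} asks for this bound on all inputs, and so implies ours.

\begin{lemma}[Aggregation error of LASA]\label{lem:robust}
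Under Assumptions~\ref{a4} and~\ref{a5}, $\|A^t-\bar u^t\|^2\le\frac74\kappa_0$ in every round.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:robust}.
\end{proof}

\begin{remark}
The factor $\frac74$ does not appear in~\cite[Lemma~1]{lasa}. Allowing it keeps the proof short, and it is absorbed in Theorem~\ref{thm:main}, whose conclusion has $\kappa_0$ itself.
\end{remark}

\subsection{Resilience analysis of FL with LASA}

\begin{definition}[$(f,R)$-Byzantine resilience~\cite{nnm,lasa}]
An algorithm is \emph{$(f,R)$-Byzantine resilient} if, when $f$ clients are malicious, its output $\widetilde\theta$ obeys $\E\|\nabla\LB(\widetilde\theta)\|^2\le R$.
\end{definition}

\begin{theorem}[$(f,R)$-Byzantine resilience of LASA]\label{thm:main}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold and $0<\eta\le1/(3\mu\tau)$. Let $\theta^*$ minimize $\LB$, let $T\ge1$, and draw $\widetilde\theta$ uniformly from $\theta^0,\dots,\theta^T$. Then
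\begin{equation}\label{eq:main}
\E\|\nabla\LB(\widetilde\theta)\|^2\le\frac{\LB(\theta^0)-\LB(\theta^*)}{T\eta}+\kappa(\mu\eta+1)+7\tau\bar\zeta+(1+\tau)\bar\nu
\end{equation}
in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\tau\ge1$, Assumptions~\ref{a4} and~\ref{a5} hold, and $\kappa=\kappa_0$;
\item $\tau\ge2$, and $\kappa$ is any number for which LASA is $\kappa$-robust along the run.
\end{enumerate}
Moreover, for every $\tau\ge1$, if LASA is $K$-robust along the run, then
\begin{equation}\label{eq:strong}
\E\|\nabla\LB(\widetilde\theta)\|^2\le\frac{2\,(\LB(\theta^0)-\LB(\theta^*))}{(T+1)\eta\tau}+\frac{13K}{6\tau^2}+6\bar\zeta+3\bar\nu .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
\textbf{(1) Comparison.} Inequality~\eqref{eq:main} is the conclusion of~\cite[Theorem~1]{lasa}. The further condition $\eta\le1/(2\tau)$ imposed there is not needed. In~\eqref{eq:strong}, the noise and heterogeneity terms no longer grow with $\tau$.

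\textbf{(2) Size of $\kappa_0$.} Case (a) can also be proved without Lemma~\ref{lem:robust}. By~\eqref{eq:large} below, $\|\bar u^t\|^2\le\kappa_0$. For $\tau\ge2$, Lemma~\ref{lem:round} with $A=0$ then gives $\E\|\nabla\LB(\theta^t)\|^2\le\kappa_0+6\bar\zeta+3\bar\nu$ at every $t$, and the proof for $\tau=1$ does not use Lemma~\ref{lem:robust} either. The closed form is thus too large to reflect the quality of the filter. An accurate filter shows its benefit in case (b) and in~\eqref{eq:strong}.

\textbf{(3) Client sampling.} Suppose the benign participants in round $t$ form a nonempty random set $\B^t$, independent of the past and of the mini-batches, whose law is invariant under permutations of $\B$. Let $\bar u^t$ be the average over $\B^t$, and draw $i$ uniformly from $\B^t$ in the proof of Lemma~\ref{lem:round}. Then $i$ is still uniform on $\B$ and independent of $\theta^t$ and the mini-batches, so that proof is unchanged. Hence~\eqref{eq:strong} and case (b) persist, and so does case (a) by the argument in item (2).
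\end{remark}

\section{Conclusion}

We have derived the resilience bound for LASA from a Cauchy--Schwarz estimate on the selection weights and a two-step calculation with one random local gradient. The calculation uses nothing about the server except its mean squared aggregation error. Bound~\eqref{eq:strong} therefore holds for every rule that is $K$-robust along the run.

\appendix
\section{Appendix}

\subsection{Proof preliminaries}

Besides Jensen and Cauchy--Schwarz, we use Young's inequality
\begin{equation}\label{eq:young}
\|a+b\|^2\le(1+\delta)\|a\|^2+(1+\delta^{-1})\|b\|^2\qquad(\delta>0)
\end{equation}
and the usual consequence of Assumption~\ref{a1}~\cite[Lemma~1.2.3]{nesterov},
\begin{equation}\label{eq:smooth}
\LB(x)-\LB(x-v)\ge\langle\nabla\LB(x),v\rangle-\tfrac\mu2\|v\|^2 .
\end{equation}
All expectations below are finite. Indeed, the gradients grow at most linearly, and the noise and the aggregation errors have finite second moments. By induction, every iterate and every benign stochastic gradient is square-integrable, and $\LB$ grows at most quadratically.

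\subsection{Proof of Lemma~\ref{lem:robust}}\label{app:robust}

\begin{proof}
Drop the index $t$. Put $\rho=\frac{n-f}{n-2f}=1+\frac f{n-2f}$ and $p=\frac1{|\B|}\sum_{i\in\B}\hat u_i$. In layer $l$ we have $A^l-p^l=\sum_{i=1}^n(\alpha_i-\beta_i)\hat u_i^l$, where $\alpha$ and $\beta$ are the uniform probability vectors on $\mathcal S^l$ and $\B$. Their entries are nonnegative, so
\[
\|\alpha-\beta\|^2\le\|\alpha\|^2+\|\beta\|^2=\frac1{|\mathcal S^l|}+\frac1{n-f}\le\frac3{n-2f}.
\]
Apply Cauchy--Schwarz, sum over the layers, and use $f\le n-f$:
\[
\|A-p\|^2\le\frac3{n-2f}\sum_{i=1}^n\|\hat u_i\|^2\le3c_k\rho\,(C^2+C_{\lambda_m}^2).
\]
Jensen's inequality gives $\|p-\bar u\|^2\le b_kC^2$. By~\eqref{eq:young} with $\delta=\frac43$,
\[
\|A-\bar u\|^2\le\tfrac74\bigl(4c_k\rho\,(C^2+C_{\lambda_m}^2)+b_kC^2\bigr)\le\tfrac74\kappa_0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

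\begin{lemma}[One round]\label{lem:round}
Let Assumptions~\ref{a1}--\ref{a3} hold, let $0<\mu\eta\tau\le\frac13$, and let $\theta^t$ be square-integrable. Then every random vector $A$ with $\E\|A-\bar u^t\|^2\le K$ satisfies
\[
\E\|\nabla\LB(\theta^t)\|^2\le\frac2{\eta\tau}\,\E\bigl[\LB(\theta^t)-\LB(\theta^t-\eta A)\bigr]+\frac{13K}{6\tau^2}+6\bar\zeta+3\bar\nu .
\]
\end{lemma}

\begin{proof}
Drop the index $t$. Draw $(i,r)$ uniformly from $\B\times\{0,\dots,\tau-1\}$, independently of everything else, and put
\[
G=\nabla\LB(\theta),\qquad x=\theta_i^r,\qquad g=g_i^r,\qquad e=(A-\bar u)/\tau,\qquad z=g+e .
\]

\emph{Step 1: drift.} Since $\theta-x=\eta\sum_{s<r}g_i^s$, we have $\|x-\theta\|^2\le\eta^2r\sum_{s<\tau}\|g_i^s\|^2$. The last sum is independent of $r$ and has mean $\tau\E\|g\|^2$, while $\E r\le\tau/2$. Hence $\mu^2\E\|x-\theta\|^2\le\frac1{18}\E\|g\|^2$. The noise $g-\nabla\Li(x)$ has mean zero given $(i,r,\theta,x)$, so
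\begin{align}
\E\|g-G\|^2&\le\bar\nu+\E\|\nabla\Li(x)-G\|^2\notag\\
&\le\bar\nu+2\,\E\|\nabla\Li(\theta)-G\|^2+2\mu^2\,\E\|x-\theta\|^2
\;\le\;\bar\nu+2\bar\zeta+\tfrac19\E\|g\|^2 .\label{eq:drift}
\end{align}

\emph{Step 2: descent.} Averaging $z$ over $(i,r)$ alone gives $A/\tau$. By~\eqref{eq:smooth} and then Jensen's inequality,
\begin{align*}
\frac2{\eta\tau}\,\E\bigl[\LB(\theta)-\LB(\theta-\eta A)\bigr]
&\ge\E\bigl[2\langle G,A/\tau\rangle-\tfrac13\|A/\tau\|^2\bigr]\\
&\ge\E\bigl[2\langle G,z\rangle-\tfrac13\|z\|^2\bigr]\\
&=\E\bigl[\|G\|^2+\tfrac23\|z\|^2-\|z-G\|^2\bigr]\\
&\ge\E\bigl[\|G\|^2+\tfrac13\|g\|^2-3\|g-G\|^2-\tfrac{13}6\|e\|^2\bigr].
\end{align*}
The last line uses two instances of~\eqref{eq:young}, namely $\|z\|^2\ge\frac12\|g\|^2-\|e\|^2$ and $\|z-G\|^2\le3\|g-G\|^2+\frac32\|e\|^2$. These hold pointwise, so $e$ may depend on the gradients in any way. Finally, \eqref{eq:drift} says that $\E[\frac13\|g\|^2-3\|g-G\|^2]\ge-3\bar\nu-6\bar\zeta$, and $\E\|e\|^2\le K/\tau^2$.
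\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:round} with $A=A^t$ and average over $t=0,\dots,T$. The losses telescope and $\LB(\theta^{T+1})\ge\LB(\theta^*)$, which proves~\eqref{eq:strong}.

Let $\tau\ge2$. We may take $K=\frac74\kappa$, by Lemma~\ref{lem:robust} in case (a) and by hypothesis in case (b). Then $\frac{13K}{6\tau^2}\le\frac{91}{96}\kappa$. Also $\frac2\tau\le1$, $6\le7\tau$ and $3\le1+\tau$, so~\eqref{eq:strong} implies~\eqref{eq:main} term by term.

There remains case (a) with $\tau=1$. Under Assumptions~\ref{a4} and~\ref{a5}, each $i\in\B$ has
\begin{equation}\label{eq:large}
\|u_i^t\|^2=\|\hat u_i^t\|^2+\|u_i^t-\hat u_i^t\|^2\le(c_k+b_k)C^2\le\kappa_0 .
\end{equation}
When $\tau=1$, we have $\nabla\LB(\theta^t)=\E[\bar u^t\mid\theta^t]$. Thus $\|\nabla\LB(\theta^t)\|^2\le\kappa_0$ for every $t$, and~\eqref{eq:main} follows.
\end{proof}

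\subsection{Necessity of the two conventions}\label{app:examples}

These examples are not part of the proof. In both, $d=k=1$, $c_k=1$, $b_k=0$, $\lambda_m=\lambda_d=3$ and $\theta^0=1$. Every benign client has $\Li(x)=x^2/2$ and exact gradients, so $\mu=1$ and $\bar\nu=\bar\zeta=0$. Both learning-rate conditions of~\cite{lasa} are met.

\textbf{The coefficient must refer to $u_i=\Delta_i/\eta$.} Take $n=3$, $f=1$ and $\eta=1/(10\tau)$. At the model $1$, both benign clients submit $\Delta=1-(1-\eta)^\tau\in(0,\frac1{10}]$. Let the attacker submit $-2\Delta$. All scores are at most $3/\sqrt2$ in absolute value, so all three updates are accepted and the model never moves. The left side of~\eqref{eq:main} equals $1$. If the unnormalized bounds $\Delta$ and $2\Delta$ were used for $C$ and $C_{\lambda_m}$, then~\eqref{eq:kappa} would give $40\Delta^2\le0.4$. The right side of~\eqref{eq:main} would then tend to a limit of at most $0.44$ as $T\to\infty$.

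\textbf{Case (b) needs $\tau\ge2$.} Take $n=2$, $f=0$, $\tau=1$ and $\eta=\frac13$. Both inputs always pass the filter, so LASA is the exact mean and is $0$-robust. Here $\theta^t=(2/3)^t$. With $\kappa=0$, multiply~\eqref{eq:main} by $T$. The left side tends to $9/5$, while the right side equals $3/2$.

\end{document}
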